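# A Universally Truthful Constant-Factor Approximation for Combinatorial Auctions with Budget-Additive Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobzinski and Vondrák showed that, unless $NP\subseteq P/poly$, there are succinctly described submodular valuations for which no polynomial-time mechanism is both truthful in expectation and a constant-factor approximation to the social welfare. They asked whether such impossibilities hold for natural bidding languages, in particular for budget-additive valuations. For these valuations, VCG-based mechanisms are known to lose a factor of $m^{1/2-\epsilon}$ under the same assumption ($m$ is the number of items).

We show that for randomized mechanisms and budget-additive valuations the answer is negative. We give a randomized, *universally truthful*, polynomial-time mechanism whose expected welfare is a *constant* fraction of the optimum, for any number of items and of budget-additive bidders. Values and budgets are private integers written in binary, and no prior is assumed. The guarantee extends to markets that also contain gross substitutes bidders given by value oracles.

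## 1 Introduction

For which bidding languages can a truthful polynomial-time mechanism come within a constant factor of the optimal welfare? Strong impossibility results are known for languages designed to encode hard problems. Much less is known about the simple languages that motivated the question. This paper concerns one of the simplest.

A combinatorial auction has a set $M$ of $m$ items and $n$ bidders with private valuations $v_i:2^M\to\mathbb{Z}_{\ge0}$. The *social welfare* of disjoint bundles $S_1,\dots,S_n$ is $\sum_i v_i(S_i)$, and $OPT$ denotes its maximum. A randomized mechanism is an $\alpha$-approximation if its expected welfare is always at least $OPT/\alpha$. It is *universally truthful* if, for every outcome of its coins and all reports of the others, each bidder maximizes his value minus his payment by reporting truthfully. This implies truthfulness in expectation. A valuation is *budget-additive* if
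$$v(S)=\min\Big\{B,\ \sum_{x\in S}a_x\Big\}$$
for a budget $B$ and item values $a_x$.

Without incentives, welfare maximization for budget-additive bidders is APX-hard and has a $4/3$-approximation [6]. With incentives, the standard tool fails: polynomial-time VCG-based mechanisms cannot achieve an $m^{1/2-\epsilon}$-approximation unless $NP\subseteq P/poly$ [4]. Dobzinski and Vondrák [10] proved polynomial lower bounds for *all* truthful mechanisms, even truthful-in-expectation ones, with specially constructed succinct submodular valuations. They left the budget-additive case open, and its deterministic version is also listed as open in [7].

On the positive side, a line of work on XOS bidders with demand queries [9, 17, 8, 2] reached a universally truthful $O((\log\log m)^2)$-approximation [1]; see [19] for recent progress in this line. Constant factors are known for explicit coverage valuations if truthfulness in expectation suffices [11], and for XOS valuations drawn from known independent distributions [13]. With a single sample from each distribution there are constant-factor allocation algorithms, without truthfulness, for budget-additive [5] and XOS [12] bidders. To our knowledge, no prior-free polynomial-time constant-factor mechanism was known for arbitrarily many budget-additive bidders, even with truthfulness in expectation.

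**Our main result**

**Theorem 1.1.** *There is a randomized, universally truthful mechanism for combinatorial auctions with budget-additive bidders that runs in time polynomial in the binary length of the input and achieves a constant approximation ratio.*

The mechanism discards a random sample of the bidders and uses it to compute one price per item. It then approaches some of the other bidders in turn, and offers each a random subset of the unsold items. The constant we prove is $2^{24}$, and we have not tried to optimize it.

Thus the lower bound of [10] for randomized mechanisms has no budget-additive analogue. Moreover, unless $NP\subseteq P/poly$, the restriction to VCG-based mechanisms costs a polynomial factor in this language.

**Results for other valuations** Beyond the XOS property, the mechanism needs only that each valuation has what we call a *$K$-cover*. Its ratio is then $O(\log^2(2K))$. This gives two further results, both universally truthful and in polynomial time.

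- A constant approximation when each bidder is either budget-additive or gross substitutes, the latter given by a value oracle.
- An $O(\log^2(2r))$-approximation, independent of $m$ and $n$, for XOS valuations given by at most $r$ additive clauses.

**A word on our techniques** A cheap item may be very valuable to a bidder whom the sample missed, so it must not be sold too early. If we raise its price, the other bidders move to other items, and the problem reappears there. We use three ideas to stop this.

First, budget-additive demand violates the substitutes condition of [16]: losing one item can make a bidder drop another. We show that when prices are powers of two, the demand is contained in a slightly larger set that does satisfy the condition. This is the cover, and it makes our simulations monotone.

Second, we divide the items among a hierarchy of markets. The coarser markets contribute nothing to our welfare bound. Their role is to give bidders real alternatives, which limits what they will pay in the finer markets. Each level uses geometrically fewer items and sampled bidders, so the number of levels does not enter the ratio.

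Third, a small sample must predict a market with very small failure probability. We prove a dimension-free inequality showing that it does so after the removal of a few exceptional bidders. Each bidder is offered few items, so the exceptional bidders can be accounted for by deleting items at random.

**Open questions** Our result does not settle the *deterministic* case for budget-additive bidders. It also does not give a constant for XOS valuations with polynomially many clauses. Finally, it would be interesting to obtain a small constant.

## 2 Covers for Budget-Additive Valuations

A *priced set* $A$ is a set of items in which each item $x$ has a price $p_x\in 2^{\mathbb Z}$. Subsets inherit their prices. We write $A-x$ for the removal of $x$, and $A+(x,q)$ for the addition of $x$ at price $q$. A *demand set* of $A$ is a set $D\subseteq A$ maximizing $v(D)-p(D)$.

**Definition 2.1** (Cover). *Let $K\ge1$. A $K$-cover of $v$ assigns to each priced set $A$ a subset $C(A)\subseteq A$ with the following properties.*

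- **(C1)** *$C(A)$ contains a demand set of $A$.*
- **(C2)** *If $x\in A'\subseteq A$ and $x\in C(A)$, then $x\in C(A')$.*
- **(C3)** *If $x\in A\setminus C(A)$, then $C(A-x)=C(A)$.*
- **(C4)** *For $x\notin A$ there is a* bid *$b(x\mid A)\in 2^{\mathbb Z}\cup\{0\}$, at most $v(\{x\})$, such that $x\in C(A+(x,q))$ if and only if $q\le b(x\mid A)$.*
- **(C5)** *$\sum_{x\in C(A)}b(x\mid A-x)\le K\,v(C(A))$.*

*The cover is* efficient *if $C(A)$, and a demand set of $A$ inside it, can be computed in polynomial time.*

Properties (C2) and (C3) are the substitutes condition [16] and the irrelevance of rejected contracts [3] from matching theory. By (C2) and (C4), bids rise as alternatives disappear:
$$A'\subseteq A\quad\Longrightarrow\quad b(x\mid A')\ge b(x\mid A).\tag{1}$$

**Theorem 2.2.** *Every budget-additive valuation has an efficient $18$-cover.*

**Proof sketch** The demand itself is not a cover. Take budget $8$ and three items with values $4,4,8$ and prices $1,2,4$. The bidder demands the first two items, but drops the second if the first is removed.

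In general, a bidder buys items with a good ratio of price to value, and then fills the remaining gap with cheaper items that may lie far down his list. Because the prices divide one another, an exchange argument confines this gap-filling to a sequence of segments of geometrically decreasing total price. The cover takes all of these segments.

### 2.1 The Bidding Language

A valuation is described by nonnegative integers $B$ and $(a_x)_{x\in M}$. Replacing $a_x$ by $\min\{a_x,B\}$ does not change it, so we assume $a_x\le B$. If $B=0$ we take $C(A)=\emptyset$, so we also assume $B>0$. No demand set contains an item with $p_x>a_x$, and we discard such items from the outset.

**Lemma 2.3.** *A demand set of a priced set can be computed in polynomial time.*

*Proof.* The knapsack problem with nonnegative profits, and sizes that are powers of two, is solvable in polynomial time [15]. We recall the argument. Scale so that the sizes are integers, and round the capacity down. If the capacity is odd, take the most profitable item of size $1$, if there is one, and decrease the capacity by $1$. Pair the remaining items of size $1$ in decreasing order of profit, giving size $2$ also to an unpaired last item. These steps preserve the optimum. Halve the sizes and the capacity, and repeat.

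By binary search on the capacity, find the least price $F$ of a set with $a(S)\ge B$, where $F=\infty$ if there is none. Among sets of price at least $F$, that set is best. A set of price less than $F$ has profit $\sum_{x\in S}(a_x-p_x)$, so the best such set is found by one more knapsack computation. □

### 2.2 The Scan

Order the undiscarded items of $A$ by increasing ratio $p_x/a_x$, breaking ties by index, and call this order $\prec$. We pass through the list once.

- In the *opening phase*, take every item until the total value taken is at least $B$. Let $r$ be the ratio of the last item taken, and let $k_0=\lfloor\log_2(2rB)\rfloor$.
- Then perform phases $k=k_0,k_0-1,\dots$. In *phase $k$*, take every item of price at most $2^k$ and skip the others, until the total price taken in this phase is at least $3\cdot2^k$.

The scan stops when the list ends. Let $C(A)$ be the set of items taken.

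**Lemma 2.4.** *The scan satisfies (C1).*

*Proof.* This is clear if the opening phase is not completed. Otherwise, let $D$ be the demand set whose indicator vector is lexicographically greatest in the order $\prec$.

**Claim 2.5.** *Cut the list anywhere, and suppose the items of $D$ after the cut have total price $w>0$. Then the items before the cut that are outside $D$ and have price at most $w$ have total price less than $w$.*

*Proof.* Let $U$ be the items outside $D$ before the cut, and let $W$ be the items of $D$ after it. No nonempty subsets of $U$ and $W$ have equal price. Indeed, exchanging them would preserve the price of $D$, would not decrease its value, and would make it lexicographically greater.

Recall that if $q$ is a power of two, then any collection of powers of two, each at most $q$ and with sum at least $q$, has a subcollection with sum exactly $q$. Let $q\le w$ be the largest price in $W$. The items of $U$ of price at most $q$ must then have total price less than $q$. Also, no $y\in U$ has $q<p_y\le w$, since a subset of $W$ would have price exactly $p_y$. □

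We show by induction that at the start of phase $k$, the unscanned items of $D$ have total price less than $2^{k+1}$. This suffices, because an item of $D$ reached in phase $k$ then has price at most $2^k$ and is taken.

The set $P$ taken in the opening phase has $B\le a(P)<2B$. Since $v(P)=B$, the optimality of $D$ gives
$$p(D)\le p(P)<2rB<2^{k_0+1}.$$
This is the base case.

Now suppose that phase $k$ ends while the unscanned items of $D$ still have total price $w\ge2^k$. By induction $w<2^{k+1}$, and the items of $D$ scanned in this phase have total price less than $2^k$. Hence the phase took items outside $D$ of total price more than $2^{k+1}>w$, each of price at most $2^k\le w$. This contradicts Claim 2.5. □

**Lemma 2.6.** *The scan satisfies (C2), (C3) and (C4).*

*Proof.* An item that is not taken does not change the state of the scan. This gives (C3).

Let $e_k(A)$ be the last item of phase $k$ if $k\le k_0$, and the last item of the opening phase if $k>k_0$. Put $e_k(A)=\infty$ if the relevant phase is not completed. An undiscarded item $x$ of price $2^k$ is taken exactly when $x\preceq e_k(A)$. So (C2) follows once we show that
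$$e_k(A')\succeq e_k(A)\qquad\text{for all }A'\subseteq A\text{ and all }k.$$

We may assume that the opening phase is completed on $A'$. It ends no earlier than on $A$, so $k_0(A')\ge k_0(A)$, and the inequality holds for all $k>k_0(A)$. For $k\le k_0(A)$ we use downward induction. In both scans, phase $k$ starts just after $e_{k+1}$. On $A'$ it starts no earlier and has only a subset of the items to take, so it ends no earlier.

For (C4), an item of price $2^k\le a_x$ is taken exactly when $e_k$ does not occur among its predecessors. Lowering its price shortens the list of predecessors and decreases $k$. Both changes preserve this condition, since $e_{k-1}\succeq e_k$. No item is taken at a price above $a_x=v(\{x\})$. □

*Proof of Theorem 2.2.* It remains to check (C5). The opening phase takes total value less than $2B$. The later phases take total price at most
$$\sum_{k\le k_0}4\cdot2^k=8\cdot 2^{k_0}\le16rB.$$
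Their items have ratio at least $r$, so their total value is at most $16B$. Thus $a(C(A))\le18B$, and
$$\sum_{x\in C(A)}b(x\mid A-x)\le a(C(A))\le18\min\{B,a(C(A))\}.$$
The scan takes polynomial time. By (C1), applying Lemma 2.3 to $C(A)$ gives a demand set of $A$. □

## 3 Universally Truthful Mechanisms for Combinatorial Auctions

A monotone valuation $v$ with $v(\emptyset)=0$ is *XOS* if for every set $O$ there are numbers $o_x\ge0$ with $o(O)=v(O)$ and $o(U)\le v(U)$ for all $U\subseteq O$. Monotone submodular valuations, including budget-additive ones, are XOS. Theorem 1.1 therefore follows from Theorem 2.2 and the next result, with $K=18$ and $\lambda=16$.

**Theorem 3.1.** *Consider a class of integer-valued XOS valuations with efficient $K$-covers. Let $\lambda$ be the least power of two with $\lambda\ge16$ and $2^\lambda\ge K$. There is a randomized, universally truthful, polynomial-time mechanism for this class with approximation ratio $40960\lambda^2$.*

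**Proof background** Learning prices from discarded bidders goes back, in this setting, to [9], and refining item prices with successive samples is due to [2]. Random offers were used in [17]. Our final accounting of revenue and profit is the usual one for posted prices, as in [13]. What is new here is the use of covers, the nested markets that operate simultaneously, and the analysis that makes the losses summable over the levels.

**Proof sketch** Each item has a window of possible prices at each level $s=T,\dots,0$. The window at level $T$ contains $O(\log m+\lambda)$ powers of two, and the window at level $0$ contains $O(\lambda)$. We maintain two properties. The bottoms of the windows sum to a small fraction of $OPT$. Also, with high probability, few bidders would take an item at the top of its window. At level $0$, these two properties give the approximation.

A market of level $s-1$ splits its bidders into four groups, and each group has its own market of level $s$. By (1), a bidder bids no more in the whole market than in his group's market alone. We can therefore locate the windows of level $s-1$ by simulating just one market of level $s$, using a sample with twice the density of a group. The samples thus shrink by a factor of two per level.

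### 3.1 The Mechanism

Let
$$\lambda_s=4^s\lambda,\qquad \rho_s=2^{-s-2},\qquad \eta_s=\frac1{32\lambda_s},$$
and let $T\ge0$ be least with $2^{\lambda_T}\ge m$. A *$\rho$-sample* contains each bidder independently with probability $\rho$.

For each level $s$ and item $x$, the mechanism computes a *ceiling* $h^s_x\in2^{\mathbb Z}$. The corresponding *floor* is $f^s_x=2^{1-8\lambda_s}h^s_x$. The *window* consists of the $8\lambda_s$ powers of two from the floor to the ceiling.

**Definition 3.2** (Layout). *Given the ceilings of levels $s,\dots,T$, a random $s$-layout is generated by the following independent choices.*

- *Every bidder and every item receives uniformly random digits from $\{1,2,3,4\}$ in positions $s+1,\dots,T$.*
- *Every item receives level $k\in\{s,\dots,T\}$ with probability $2^{-k-1}8^{-s}$. With the remaining probability it is absent.*
- *An item $x$ of level $k$ receives a uniformly random price from its level-$k$ window. For each bidder $j$, it also receives a coin $c_{jx}$ that equals $1$ with probability $\eta_k$.*

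*Bidder $j$ is* eligible *for an item $x$ of level $k$ if $c_{jx}=1$ and their digits agree in positions $s+1,\dots,k$.*

For an item of level $s$, eligibility in an $s$-layout depends only on the coin.

The *run* of a set $G$ of bidders on a layout processes $G$ in order of index. Bidder $j$ sees the priced set $A_j$ of remaining items for which he is eligible, and removes $C_j(A_j)$. For each item $x$ that he removes, we *record* the bid $b_j(x\mid A_j-x)$.

The mechanism is as follows.

1. Independently draw $\frac14$-samples $R$ and $S_*$, and a $\rho_s$-sample $S_s$ for each $s=1,\dots,T$. The *buyers* are the members of $R\setminus(S_*\cup S_1\cup\dots\cup S_T)$. All other bidders receive nothing and pay nothing.
2. Set every $h^T_x$ to the least power of two $H\ge1$ that exceeds $v_j(M)$ for all $j\in S_*$.
3. For $s=T,\dots,1$, run $S_s$ on $2^{\lambda_s}$ independent $s$-layouts. Set $h^{s-1}_x$ to twice the maximum of $f^s_x$ and all bids recorded for $x$ in these runs.
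4. Draw a $0$-layout and process the buyers in order of index. Buyer $j$ sees the set $A_j$ of unsold items for which he is eligible. He receives a demand set of $A_j$ contained in $C_j(A_j)$, and pays its price.

Fix all coins, viewing the choice of a price as the choice of a position in the window. A buyer's report affects neither the items he sees nor their prices, and he receives a most profitable subset of them. Hence the mechanism is universally truthful and individually rational. It runs in polynomial time, since $2^{\lambda_s}\le m^4$ for $1\le s\le T$ and all prices have polynomially many bits.

For the analysis we may assume $OPT\ge1$.

**Lemma 3.3.** *For every outcome of the coins and every level $s$, we have $\sum_x f^s_x\le OPT/32$.*

*Proof.* Since $H\le2\,OPT$, the floors at level $T$ sum to at most $4m2^{-8\lambda_T}OPT\le OPT/32$.

Suppose the bound holds at level $s$, and put $u=\lambda_{s-1}$. The sets removed in one run are disjoint, so by (C5) the bids recorded in that run sum to at most $K\cdot OPT$. Therefore
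$$\sum_x h^{s-1}_x\le 2\Big(\tfrac1{32}+2^{4u}K\Big)OPT\le3K2^{4u}\,OPT.$$
As $K\le2^u$, the floors at level $s-1$ sum to at most $6\cdot2^{-3u}OPT\le OPT/32$. □

### 3.2 Comparing Runs

**Lemma 3.4.** *Fix prices and eligibilities. Consider a process with bidders $G_1$ and items $X_1$ in which each bidder, in order of index, removes some subset of $C_j(A_j)$. Consider also the run of $G_2$ on items $X_2\subseteq X_1$. Suppose that no bidder in $G_1\setminus G_2$ is eligible for an item of $X_2$. Then after every index, each item remaining in the second process also remains in the first.*

*Proof.* We use induction on the index $j$. Suppose that $j$ removes, in the first process, an item $x$ that is still present in the second. He is eligible for $x$, so $j\in G_2$. By induction, the set he sees in the second process is a subset of the set he sees in the first. It contains $x$, so by (C2) he removes $x$ there too. □

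Fix an item $x$, a set $G$ of bidders and a layout. The *$x$-free run* is the run of $G$ with $x$ deleted. The *$x$-bid* of a bidder $j\in G$ is $b_j(x\mid A_j)$, where $A_j$ is the set he sees in that run. The $x$-bids do not depend on the level, price, digits or coins that the layout assigns to $x$.

**Lemma 3.5.** *Suppose $x$ is present at price $q$. In the run of $G$, it is removed by the first eligible bidder whose $x$-bid is at least $q$, and his $x$-bid is recorded. If there is no such bidder, $x$ is never removed.*

*Proof.* By (C3), the run agrees with the $x$-free run until $x$ is removed. Now apply (C4). □

### 3.3 The Approximation Guarantee

Call $x$ *calm* for a set $G$ and an $s$-layout if at most $16\lambda_s$ bidders of $G$ have an $x$-bid of at least $h^s_x$. The main step of the analysis is the following lemma, proved in Appendix A.

**Lemma 3.6.** *Fix any population of bidders, an item $x$ and a level $s\in\{0,\dots,T\}$. Generate the ceilings as in the mechanism. Draw a fresh $\rho_s$-sample $G$ and a fresh $s$-layout. Then $x$ is calm with probability at least $1-2^{-\lambda_s}$.*

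*Proof of Theorem 3.1.* Fix an optimal allocation $(O_i)$ and the numbers $o_x$ given by the XOS property, so that $\sum_x o_x=OPT$. For $x\in O_i$, define
$$Y_x=\begin{cases}p_x&\text{if $x$ is sold to a buyer preceding $i$},\\ \max\{o_x-p_x,0\}&\text{if $i$ is a buyer and $x\in A_i$},\\ 0&\text{otherwise.}\end{cases}$$
Welfare equals revenue plus the buyers' profits. Buyer $i$ could choose the items of $O_i\cap A_i$ with $o_x\ge p_x$. Hence the welfare is at least $\sum_xY_x$.

Call $x\in O_i$ *good* if all of the following hold:

- $i$ is a buyer;
- $f^0_x\le o_x/2$;
- $x$ is calm for $R\setminus\{i\}$ and the layout of Step 4.

The first condition has probability at least $\frac14\big(1-\frac14-\sum_{s\ge1}\rho_s\big)\ge\frac18$.

By Lemma 3.3, the items violating the second condition always have total $o$-value at most $OPT/16$. The event $i\in R$ has probability $1/4$ and is independent of the floors. So this condition costs at most $OPT/64$ in expectation.

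Conditioned on $i$ being a buyer, the ceilings are distributed as for the population without $i$, and $R\setminus\{i\}$ is an independent $\rho_0$-sample of that population. By Lemma 3.6, the third condition then fails with probability at most $2^{-16}$. Altogether,
$$\sum_x o_x\Pr[x\text{ is good}]\ge\Big(\frac18-\frac1{64}-2^{-16}\Big)OPT\ge\frac{OPT}{10}.\tag{2}$$

Now fix all randomness except the choices for $x$ in the layout of Step 4, and suppose that $x\in O_i$ is good. Let $q$ be the largest price in its level-$0$ window that is at most $o_x/2$. Consider the event that:

- $x$ receives level $0$ and price $q$;
- $i$ is eligible for $x$;
- no bidder of $R\setminus\{i\}$ with an $x$-bid of at least $h^0_x$ is eligible for $x$.

Its probability is at least
$$\frac12\cdot\frac1{8\lambda}\cdot\eta_0(1-\eta_0)^{16\lambda}\ge\frac1{1024\lambda^2}.$$

On this event $Y_x\ge o_x/4$, as we now check. If $q<h^0_x$, then $o_x/4<q\le o_x/2$, so the bound holds whether or not $x$ is sold before $i$. If $q=h^0_x$, then by Lemma 3.5 the run of $R\setminus\{i\}$ never removes $x$. By Lemma 3.4, the buyers preceding $i$ do not buy it either. In this case $Y_x=o_x-q\ge o_x/2$.

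Together with (2), this shows that the expected welfare is at least $OPT/(40960\lambda^2)$. □

## 4 Covers for Other Valuations

Theorem 3.1 allows different bidders to have different kinds of covers. The remaining results of the introduction therefore follow from the next statement.

**Theorem 4.1.** *A monotone, integer-valued gross substitutes valuation given by a value oracle has an efficient $1$-cover. A maximum of $r$ explicitly given nonnegative additive functions has an efficient $r$-cover.*

*Proof.* Gross substitutes means that when some prices rise, the items of a demand set whose prices did not change are contained in some new demand set. Such valuations are submodular, and their demand sets can be found greedily with value queries; see [18].

Let $C(A)$ be the unique demand set after the price of each item $x\in\{1,\dots,m\}$ is increased by $\epsilon2^x$, for infinitesimal $\epsilon>0$. Properties (C1) and (C3) are immediate. Property (C2) is the gross substitutes condition, since deleting an item amounts to making it very expensive.

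The best set $S$ containing $x$ does not depend on the price of $x$. It is chosen exactly when that price is low enough, and only if the price is at most $v(S)-v(S\setminus\{x\})\le v(\{x\})$. This gives (C4). For $S=C(A)$, these marginal values sum to at most $v(S)$ by submodularity, which gives (C5).

For a maximum of $r$ additive functions, take $C(A)=\{x\in A:p_x\le v(\{x\})\}$. Properties (C1)–(C4) are immediate, and (C5) follows from $\sum_{x\in S}v(\{x\})\le r\,v(S)$. A demand set is found by optimizing each clause separately. □

## A Appendix for Section 3

### A.1 A Sampling Inequality

Let $\mathcal D$ be a nonempty family of sets of bidders that is closed under taking subsets. Write $d(G,\mathcal D)$ for the least number of bidders whose removal from $G$ leaves a member of $\mathcal D$. The following inequality is in the spirit of Grimmett and Piza [14], and its proof uses Talagrand's induction method [20].

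**Lemma A.1.** *If $S$ is a $\rho$-sample and $G$ is a $(\rho/2)$-sample, where $0<\rho<1$, then*
$$\mathbf E\big[2^{d(G,\mathcal D)}\big]\cdot\Pr[S\in\mathcal D]\le1.$$

*Proof.* We use induction on the number of bidders. The case of no bidders is trivial. Fix a bidder $j$, and define families on the other bidders by
$$\mathcal D_0=\{U:U\in\mathcal D\},\qquad \mathcal D_1=\{U:U\cup\{j\}\in\mathcal D\}\subseteq\mathcal D_0.$$
Let $P_0>0$ and $zP_0$ be their probabilities under a $\rho$-sample, where $z\in[0,1]$. Then
$$\Pr[S\in\mathcal D]=P_0\big(1-\rho(1-z)\big).$$

If $j\notin G$, then $d(G,\mathcal D)=d(G,\mathcal D_0)$. If $j\in G$, then $d(G,\mathcal D)$ is at most $1+d(G\setminus\{j\},\mathcal D_0)$. It is also at most $d(G\setminus\{j\},\mathcal D_1)$ when $\mathcal D_1$ is nonempty. By induction, with $1/0=\infty$,
$$P_0\,\mathbf E\big[2^{d(G,\mathcal D)}\big]\le1-\frac\rho2+\frac\rho2\min\Big\{2,\frac1z\Big\}\le1+\rho(1-z).$$
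The last step uses $\min\{2,1/z\}\le1+2(1-z)$. The product in the lemma is therefore at most $1-\rho^2(1-z)^2\le1$. □

### A.2 Proof of Lemma 3.6

We use downward induction on the level. At level $T$, a bidder with an $x$-bid of at least $H$ has $v_j(M)\ge H$ by (C4). If there are more than $16\lambda_T$ such bidders, then $S_*$ misses the $16\lambda_T$ bidders with the largest values $v_j(M)$, with ties broken by index. This has probability at most $(3/4)^{16\lambda_T}\le2^{-\lambda_T}$.

Assume the lemma at level $s\ge1$. Put
$$u=\lambda_{s-1},\qquad \epsilon=2^{-u-4},$$
so that $\lambda_s=4u$. The following definitions are made for fixed ceilings of levels $s,\dots,T$.

For a set $U$ of bidders and $q\in2^{\mathbb Z}$, let $g(U,q)$ be the probability, over an $s$-layout, that some $x$-bid in the $x$-free run of $U$ is at least $q$. Let
$$\mathcal D_q=\{U:g(U,q)\le\epsilon\}.$$
By Lemma 3.4 and (1), adding bidders can only raise the existing $x$-bids. Hence $\mathcal D_q$ is closed under taking subsets. These families contain the empty set, increase with $q$, and contain every set when $q$ is large.

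Let $q_0$ be the least power of two such that $q_0\ge f^s_x$ and a $\rho_s$-sample lies in $\mathcal D_{q_0}$ with probability at least $2^{-2u}$. We show that the new ceiling is usually at least $q_0$, and that usually few bidders bid as much as $q_0$.

**Claim A.2.** *Over all the randomness of the mechanism,*
$$\Pr[h^{s-1}_x<q_0]\le2^{5-3u}+2^{-2u}+e^{-2^u}.$$

*Proof.* Let $\kappa$ be the probability, over an $s$-layout alone, that $x$ is not calm for $S_s$. The sample $S_s$ is independent of the ceilings of levels $s,\dots,T$, so the induction hypothesis gives $\mathbf E[\kappa]\le2^{-4u}$. By Markov's inequality, $\kappa\le\epsilon/2$ except with probability $2^{5-3u}$.

If $q_0=f^s_x$, then $h^{s-1}_x\ge q_0$ by construction. Otherwise put $q=q_0/2\ge f^s_x$. By the minimality of $q_0$, we have $S_s\notin\mathcal D_q$ except with probability $2^{-2u}$.

Fix ceilings of levels $s,\dots,T$ and a sample $S_s$ for which $\kappa\le\epsilon/2$ and $S_s\notin\mathcal D_q$. It suffices that one of the runs in Step 3 records a bid of at least $q$ for $x$.

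In a single $s$-layout, with probability at least $\epsilon/2$, the item $x$ is calm and some bidder $j$ has an $x$-bid of at least $q$. This event does not involve the choices for $x$. Given it, consider the further event that:

- $x$ receives level $s$ and price $\min\{q,h^s_x\}$, which lies in its window;
- $j$ is eligible for $x$;
- no other bidder with an $x$-bid of at least $h^s_x$ is eligible for $x$.

By Lemma 3.5, a bid of at least $q$ is then recorded. Indeed, if $q\le h^s_x$, then $x$ is removed at price $q$. If $q>h^s_x$, then $x$ is removed by $j$ himself.

Since $\eta_s(1-\eta_s)^{16\lambda_s}\ge1/(64\lambda_s)$, each run succeeds with probability at least
$$\theta=\frac\epsilon2\cdot2^{-4s-1}\cdot\frac1{8\lambda_s}\cdot\frac1{64\lambda_s}=\frac{2^{-u-4s-19}}{u^2}.$$
We have $u\ge4^{s+1}\ge16$, so $4s\le u/4$ and $u^2\le2^{u/2}$. It follows that
$$2^{4u}\theta\ge2^{9u/4-19}\ge2^u.$$
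All $2^{4u}$ runs therefore fail with probability at most $e^{-2^u}$. □

**Claim A.3.** *Fix all the ceilings. Draw a $\rho_{s-1}$-sample $G$ and an $(s-1)$-layout. The probability that more than $16u$ bidders of $G$ have an $x$-bid of at least $q_0$ is at most $4(2^{-2u}+\epsilon)$.*

*Proof.* For $c\in\{1,2,3,4\}$, let $G_c$ consist of the bidders of $G$ whose digit in position $s$ is $c$. This is a sample of density $\rho_{s-1}/4=\rho_s/2$. Lemma A.1 gives $\mathbf E[2^{d(G_c,\mathcal D_{q_0})}]\le2^{2u}$. Hence, except with probability $2^{-2u}$, there is a set $J\subseteq G_c$ with
$$|J|\le4u\qquad\text{and}\qquad G_c\setminus J\in\mathcal D_{q_0}.$$

Condition on $G$ and on the bidders' digits in position $s$, and fix such a set $J$. It is important that $J$ is chosen before the rest of the layout is revealed.

Let $X'$ consist of the items $y\ne x$ that have level at least $s$, have digit $c$ in position $s$, and satisfy $c_{jy}=0$ for all $j\in J$. Independently for each $y\ne x$, the probability that $y$ lies in $X'$ and has a given level $k\ge s$ is
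$$2^{-k-1}8^{-(s-1)}\cdot\frac14\cdot(1-\eta_k)^{|J|}\ \ge\ 2^{-k-1}8^{-s},$$
because $|J|\eta_k\le1/32$. Delete further items from $X'$, independently and with probabilities depending on their levels, to make this an equality.

The prices, the digits in positions after $s$, and the coins of $G_c\setminus J$ were not used in selecting $X'$. Consequently, the run of $G_c\setminus J$ on $X'$ is distributed exactly as its $x$-free run on an $s$-layout. Since $G_c\setminus J\in\mathcal D_{q_0}$, all $x$-bids in this run are below $q_0$ with probability at least $1-\epsilon$.

No other bidder of $G$ is eligible for an item of $X'$: those outside $G_c$ have the wrong digit, and those in $J$ have coin $0$. By Lemma 3.4, each bidder of $G_c\setminus J$ sees, in the $x$-free run of all of $G$, a superset of what he sees in the run on $X'$. By (1), his $x$-bid there is no larger.

Thus, except with probability $2^{-2u}+\epsilon$, at most $|J|\le4u$ bidders of $G_c$ have an $x$-bid of at least $q_0$. A union bound over $c$ proves the claim. □

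If neither claim's exceptional event occurs, then at most $16u=16\lambda_{s-1}$ bidders have an $x$-bid of at least $h^{s-1}_x$. So $x$ is calm at level $s-1$. Since $u\ge16$, the total failure probability is at most
$$2^{5-3u}+5\cdot2^{-2u}+e^{-2^u}+2^{-u-2}\le2^{-u}.$$
This completes the induction. □
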